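\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\T}{\mathrm T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\begin{document}
\title{The Adder Channel with Log-Concave Noise and the Number of Sign Measurements for Very Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many measurements the best ensemble of $\pm1$ matrices needs to recover the support of a $k$-sparse vector of length $n$ in Gaussian noise. The non-zero values are unknown and at least a fixed multiple of the noise level in magnitude. For each signal, the error probability is averaged over the ensemble. When $\log k=o(\sqrt{\log n})$, and in particular for every fixed $k$, the answer is $k\log(n/k)/(C_k+o(1))$, where $C_k$ is the mutual information of the noisy $k$-user adder channel with fair inputs. This sharpens a converse of Tune, Bhaskaran and Hanly as far as is possible in that range. The main step extends the Shepp--Olkin theorem of Hillion and Johnson: the entropy of a Bernoulli sum plus any independent log-concave noise is jointly concave in the Bernoulli parameters. For symmetric log-concave noise, this also proves the upper bound on binary CDMA capacity conjectured by Alishahi, Marvasti, Aref and Pad.
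\end{abstract}

\section{Introduction}
Matrices with entries $\pm1$ are among the simplest to store and apply, and it is natural to ask exactly how many rows they need for sparse recovery. Our model is
\begin{equation}
\by=\bA\bx+\bz,\qquad \bA\in\{\pm1\}^{m\times n},\quad \bz\sim\mathcal N(0,\mathbf I).
\end{equation}
The support $\cI$ of $\bx$ has $k$ elements, and $|x_i|\ge\mu$ for $i\in\cI$. We write $\mathcal X$ for this class of signals. There is no upper bound on the amplitudes. The number $\mu>0$ is fixed throughout, logarithms are natural, and $H$ and $h$ denote discrete and differential entropy.

An \emph{ensemble} is any probability law on sign matrices, so deterministic designs are included. The matrix is drawn independently of the signal and the noise, and the decoder $\mathcal D$ knows it. We require exact recovery, which is error metric 1 of \cite{TBH}, and put
\[
p_{err}(\mathcal D|\bx)=\Pr\nolimits_{\bA,\bz}(\mathcal D(\bA,\by)\ne\cI).
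\]
Two regimes will appear as $n\to\infty$. Both include every fixed $k$.
\begin{itemize}
\item \textbf{Subpolynomial}: $\log k=o(\log n)$.
\item \textbf{Very sparse}: $\log k=o(\sqrt{\log n})$.
\end{itemize}

Tune, Bhaskaran and Hanly \cite{TBH} treat the $k$ active columns as users of a multiple access channel (MAC). For sign matrices they discard the noise, compare with the binary adder channel, and arrive at the condition
\begin{equation}
m\ \ge\ \frac{k\log(n/k)}{\frac12\log(\pi ek/2)}.
\label{eq:old}
\end{equation}
They point out that keeping the noise would give a better bound, and leave this open. The sum capacity of the noisy channel is a maximum over $k$ input biases. That fair inputs attain it is the one-chip case of a conjecture on binary CDMA \cite{KM,AMAP}.

\begin{defn}
Let $\xi_1,\xi_2,\ldots$ be independent fair signs, and let $Z\sim\mathcal N(0,1)$ be independent of them. For $\ell\ge0$, put
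\[
C_\ell=h\big(\mu(\xi_1+\cdots+\xi_\ell)+Z\big)-h(Z).
\]
\end{defn}

Fix $\eta\in(0,1)$. Let $m^*$ be the least $m$ for which some ensemble and decoder have $\sup_{\bx\in\mathcal X}p_{err}(\mathcal D|\bx)\le\eta$. We show that, in the very sparse regime,
\begin{equation}
m^*=\frac{k\log(n/k)}{C_k+o(1)}.
\label{eq:main}
\end{equation}
The error term is additive in the denominator. Thus \eqref{eq:main} gives the exact constant for each fixed $k$ and $\mu$. For growing $k$, it identifies the constant by which the denominator of \eqref{eq:old} must be lowered.

Section~\ref{sec:ach} shows that the Bernoulli($\frac12$) ensemble with joint typicality decoding attains \eqref{eq:main}, with exponentially small error at any fixed gap below $C_k$. Section~\ref{sec:conv} contains our main results. These are the concavity theorem for log-concave noise (Theorem~\ref{thm:concave}) and a strong converse for all sign matrices and all $k$ (Theorem~\ref{thm:converse}).

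\section{Achievability}
\label{sec:ach}
We use the decoder of \cite{AT}, which is also the one analyzed in \cite{TBH}. Write $m'=m-k$. Let $\Pi^\perp_\cJ$ be the projection onto the orthogonal complement of the column space of $\bA_\cJ$.

\begin{defn}[Joint typicality]
A set $\cJ$ of $k$ indices is \emph{$\delta$-typical} if $\bA_\cJ$ has rank $k$ and
\[
\big|\,\|\Pi^\perp_\cJ\by\|^2-m'\,\big|<\delta m'.
\]
The decoder $\mathcal D_\delta$ outputs the $\delta$-typical set if there is exactly one, and fails otherwise.
\end{defn}

\begin{thm}[Achievability]
\label{thm:ach}
For each $\epsilon\in(0,1]$ there are $\delta,c>0$, depending only on $\mu$ and $\epsilon$, with the following property. Let the entries of $\bA$ be independent fair signs. If $\log k=o(\log n)$, $m>k$ and
\begin{equation}
k\log(n/k)\le(m-k)(C_k-\epsilon),
\label{eq:rate}
\end{equation}
then $\sup_{\bx\in\mathcal X}p_{err}(\mathcal D_\delta|\bx)\le e^{-cm}$ for all large $n$.
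\end{thm}

\subsection{Proof of Achievability}
We begin with a moment estimate whose constant does not depend on the number of users. It is needed again in the converse, and is proved in the Appendix.

\begin{lem}
\label{lem:moment}
There is $K=K(\mu)\ge1$ with the following property. Let $f$ be the density of $\mu(X_1+\cdots+X_\ell)+Z$, where the $X_i$ are signs with arbitrary biases and all the variables are independent. Then
\[
\log\int f^{1+s}\le -s\,h(f)+Ks^2\qquad\text{for }|s|\le\tfrac14 .
\]
\end{lem}

Next we reduce arbitrary amplitudes to equal ones. We use the following case of \cite[Theorem 1.5]{AL}; in one dimension the underlying comparison goes back to \cite{LT}. \emph{If $X$ is a real random variable independent of $Z$ and $\psi:\Real\to\Real$ is 1-Lipschitz, then for every $s>0$ the densities of $X+Z$ and $\psi(X)+Z$ satisfy}
\begin{equation}
\int f_{X+Z}^{1+s}\le\int f_{\psi(X)+Z}^{1+s}.
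\label{eq:contract}
\end{equation}

\begin{lem}
\label{lem:flat}
Let $f$ be the density of $\sum_{i\le\ell}\beta_i\xi_i+Z$, where $|\beta_i|\ge\mu$ for all $i$. Then for $0<s\le\frac14$,
\[
\frac1s\log\int f^{1+s}\le-C_\ell-h(Z)+Ks.
\]
\end{lem}
\begin{IEEEproof}
By symmetry we may take $\beta_i>0$. Let $\pi$ be a uniform permutation of $\{1,\ldots,\ell\}$ and let $S$ be an independent Binomial$(\ell,\frac12)$ variable. Placing plus signs at $\pi(1),\ldots,\pi(S)$ and minus signs elsewhere produces independent fair signs.

Given $\pi$, the sum $\sum\beta_i\xi_i$ equals $t_\pi(S)$, where $t_\pi(j)-t_\pi(j-1)=2\beta_{\pi(j)}\ge2\mu$. So the map $t_\pi(j)\mapsto\mu(2j-\ell)$ extends to a 1-Lipschitz function on $\Real$. Let $f_\pi$ be the density of $t_\pi(S)+Z$, and let $f_*$ be that of $\mu(2S-\ell)+Z$. Jensen's inequality and \eqref{eq:contract} give
\[
\int f^{1+s}\le\E_\pi\int f_\pi^{1+s}\le\int f_*^{1+s}.
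\]
Now apply Lemma~\ref{lem:moment} to $f_*$.
\end{IEEEproof}

\begin{lem}
\label{lem:gap}
For $\epsilon\in(0,1]$ there is $\gamma=\gamma(\mu,\epsilon)\in(0,1]$ such that
\[
C_\ell-\frac\ell k(C_k-\epsilon)\ge\gamma\qquad\text{for all }1\le\ell\le k.
\]
\end{lem}
\begin{IEEEproof}
The increment $C_\ell-C_{\ell-1}$ equals $I(\xi_1;\mu\sum_{i\le\ell}\xi_i+Z)$, which is non-increasing in $\ell$ by data processing. The left side is therefore concave in $\ell$, and it suffices to check the endpoints. At $\ell=k$ it is $\epsilon$. At $\ell=1$ it is $C_1-C_k/k+\epsilon/k$, and $C_k\le kC_1$ by concavity. Since $C_k\le\frac12\log(1+k\mu^2)$, there is $k_0(\mu)\ge1$ with $C_k/k\le C_1/2$ for $k>k_0$. Take $\gamma=\min\{\epsilon/k_0,C_1/2\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Put $\delta=\gamma/2$ and $s=\gamma/(4K)$. Since $C_k=o(\log n)$, condition \eqref{eq:rate} forces $k=o(m)$. In particular $\binom mk=e^{o(m)}$.

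A subspace of dimension $i$ contains at most $2^i$ sign vectors, because some $i$ coordinates determine its elements. Hence $\bA_\cI$ has rank below $k$ with probability at most $\sum_{i<k}2^{i-m}\le2^{-m'}$. When its rank is $k$, the variable $\|\Pi_\cI^\perp\by\|^2$ is $\chi^2_{m'}$. The standard chi-squared tail bound then shows that $\cI$ is atypical with probability at most $2e^{-m'\delta^2/8}$.

It remains to treat the false sets. Fix $T\subseteq\cI$ of size $\ell\ge1$, and consider the sets $\cJ$ with $\cI\setminus\cJ=T$. There are $\binom{n-k}\ell$ of them. By \eqref{eq:rate} and Lemma~\ref{lem:gap}, this number is at most
\begin{equation}
(en/\ell)^\ell\le e^k(n/k)^\ell\le e^{k+m'(C_\ell-\gamma)}.
\label{eq:count}
\end{equation}
Condition on all columns outside $T$, which fixes every such $\bA_\cJ$. We have $\Pi_\cJ^\perp\by=\Pi_\cJ^\perp\bu$, where $\bu=\bA_T\bx_T+\bz$. The coordinates of $\bu$ remain i.i.d., with a density $f$ as in Lemma~\ref{lem:flat}.

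For each $\cJ$ with $\bA_\cJ$ of rank $k$, choose an $m'\times m$ matrix $\mathbf O_\cJ$ whose rows are an orthonormal basis of the range of $\Pi_\cJ^\perp$. By the Cauchy--Binet formula, the squares of its maximal minors sum to one. So some set $E(\cJ)$ of $m'$ coordinates carries a minor of absolute value at least $\binom mk^{-1/2}$.

Fix a set $E$ of $m'$ coordinates and condition also on $\bu_{E^c}$. If $E(\cJ)=E$ and $\cJ$ is typical, then $\|\mathbf O_\cJ\bu\|^2\le(1+\delta)m'$. This places $\bu_E$ in an ellipsoid of volume at most
\[
\binom mk^{1/2}\big(2\pi e(1+\delta)\big)^{m'/2}\le\binom mk^{1/2}e^{m'(h(Z)+\delta/2)}.
\]
Let $\mathcal V$ be the union of these ellipsoids. By H\"older's inequality, \eqref{eq:count} and Lemma~\ref{lem:flat},
\[
\Pr(\bu_E\in\mathcal V)\le\Big[\mathrm{vol}(\mathcal V)\Big(\int f^{1+s}\Big)^{m'/s}\Big]^{\frac s{1+s}}
\le\Big[e^k\binom mk^{1/2}e^{-m'(\gamma-\delta/2-Ks)}\Big]^{\frac s{1+s}}.
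\]
Here $\gamma-\delta/2-Ks=\gamma/2$. There are at most $2^k\binom mk=e^{o(m)}$ pairs $(T,E)$, and none of the estimates depends on $\bx$. A union bound finishes the proof.
\end{IEEEproof}

\section{Converse on the Number of Measurements}
\label{sec:conv}
The converse holds even when all amplitudes equal $\mu$ and the decoder knows this. It makes no assumption on how the matrix was designed, or on the growth of $k$.

\begin{thm}[Strong converse]
\label{thm:converse}
There is $c=c(\mu)>0$ with the following property. Let $1\le k\le n$ and $\epsilon\in(0,1]$, and suppose that
\[
k\log\lfloor n/k\rfloor\ge m(C_k+\epsilon).
\]
Let $\cI$ be a uniform $k$-subset, and let $x_i=\mu$ on $\cI$. Then, for every $\bA\in\{\pm1\}^{m\times n}$ and every decoder,
\[
\Pr(\mathcal D(\bA,\by)=\cI)\le\exp(-c\,\epsilon^3m/k).
\]
\end{thm}

A design may give different groups of columns different proportions of plus signs in each row. To prove the theorem we must show that this never increases the entropy of a measurement. We do so for a much wider class of noise than the Gaussian.

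\subsection{The Adder Channel with Log-Concave Noise}
A non-negative sequence $(w_j)$ is \emph{log-concave} if its support is an interval of integers and $w_j^2\ge w_{j-1}w_{j+1}$ for all $j$.

\begin{thm}[Concavity]
\label{thm:concave}
Let $W,B_1,\ldots,B_k$ be independent, with $B_i\sim\mathrm{Bernoulli}(p_i)$.
\begin{enumerate}
\item If $W$ is integer valued with a log-concave mass function, then $H(W+B_1+\cdots+B_k)$ is concave in $\mathbf p\in[0,1]^k$.
\item If $W$ has a log-concave density on $\Real$, then $h(W+B_1+\cdots+B_k)$ is concave in $\mathbf p\in[0,1]^k$.
\end{enumerate}
In either case, if $W$ is symmetric, the maximum is attained at $p_1=\cdots=p_k=\frac12$.
\end{thm}

The case $W=0$ is the theorem of Hillion and Johnson \cite{HJ}. We keep their decomposition of the second derivative. They control its terms through cubic inequalities for Bernoulli sums, and these inequalities can fail for a log-concave sequence. We replace them by a statement about the signature of a matrix.

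We need three facts from the theory of Lorentzian polynomials \cite[Theorem 2.25, Example 2.26 and Corollary 3.8]{BH}. For a homogeneous polynomial $\Psi=\sum_\alpha c_\alpha v^\alpha$ with non-negative coefficients, its normalization is $\widetilde\Psi=\sum_\alpha c_\alpha v^\alpha/\alpha!$.
\begin{itemize}
\item[(L1)] If a polynomial of degree $N\ge2$ is Lorentzian, then the Hessian of each of its partial derivatives of order $N-2$ has at most one positive eigenvalue.
\item[(L2)] Linear forms with non-negative coefficients are Lorentzian. So is the normalization of $\sum_{j=0}^dw_j\zeta_0^{d-j}\zeta_1^j$ when $(w_j)$ is log-concave.
\item[(L3)] If $\widetilde{\Psi_1}$ and $\widetilde{\Psi_2}$ are Lorentzian, then so is $\widetilde{\Psi_1\Psi_2}$.
\end{itemize}

Suppose for now that $W$ has a log-concave mass function $(w_j)$ with support $\{0,\ldots,d\}$. Fix $\mathbf p\in(0,1)^k$ and a direction $\theta\in\Real^k$, and put $N=d+k$. Let $P$ be the mass function of $W+\sum_iB_i$, which is positive on $\{0,\ldots,N\}$. Let $P^{(i)}$ and $P^{(i,l)}$ be the mass functions obtained by omitting $B_i$, or both $B_i$ and $B_l$. Define
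\[
g_j=\sum_i\theta_iP^{(i)}_j,\qquad b_j=\sum_{i\ne l}\theta_i\theta_lP^{(i,l)}_j,
\]
where the second sum runs over ordered pairs. These sequences vanish outside $\{0,\ldots,N-1\}$ and $\{0,\ldots,N-2\}$, respectively.

\begin{lem}
\label{lem:signature}
For $0\le j\le N-2$, the matrix
\begin{equation}
\begin{pmatrix}P_j&P_{j+1}&g_j\\P_{j+1}&P_{j+2}&g_{j+1}\\g_j&g_{j+1}&b_j\end{pmatrix}
\label{eq:matrix}
\end{equation}
has at most one positive eigenvalue.
\end{lem}
\begin{IEEEproof}
Give each user a variable $v_i$ that marks its omission, and set
\[
\Psi=\Big(\sum_{a=0}^dw_a\zeta_0^{d-a}\zeta_1^a\Big)\prod_{i=1}^k\big((1-p_i)\zeta_0+p_i\zeta_1+v_i\big).
\]
By (L2) and (L3), $\widetilde\Psi$ is Lorentzian. By (L1), the Hessian $\mathbf M$ of $\partial_{\zeta_0}^{N-2-j}\partial_{\zeta_1}^j\widetilde\Psi$ has at most one positive eigenvalue.

The entry of $\mathbf M$ at a pair of variables $(\omega,\omega')$ is the coefficient of $\zeta_0^{N-2-j}\zeta_1^j\omega\omega'$ in $\Psi$. So its $(\zeta_0,\zeta_1)$ block is the upper left $2\times2$ block of \eqref{eq:matrix}, and
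\[
\mathbf M_{\zeta_0v_i}=P^{(i)}_j,\qquad \mathbf M_{\zeta_1v_i}=P^{(i)}_{j+1},\qquad \mathbf M_{v_iv_i}=0,\qquad \mathbf M_{v_iv_l}=P^{(i,l)}_j\quad(i\ne l).
\]
Thus \eqref{eq:matrix} equals $\mathbf R^\T\mathbf M\mathbf R$, where $\mathbf R$ has columns $e_{\zeta_0}$, $e_{\zeta_1}$ and $\sum_i\theta_ie_{v_i}$. This operation cannot increase the number of positive eigenvalues.
\end{IEEEproof}

The next lemma is a matrix form of the analytic step in \cite[Lemmas 2.1 and 3.2]{HJ}.

\begin{lem}
\label{lem:local}
Let $F=(F_{ij})_{i,j\in\{0,1\}}$ be symmetric with positive entries, let $g=(g_0,g_1)^\T\in\Real^2$, and let $b\in\Real$. If $\left(\begin{smallmatrix}F&g\\g^\T&b\end{smallmatrix}\right)$ has at most one positive eigenvalue, then
\begin{equation}
\frac{g_0^2}{F_{00}}-\frac{2g_0g_1}{F_{01}}+\frac{g_1^2}{F_{11}}+b\log\frac{F_{00}F_{11}}{F_{01}^2}\ge0.
\label{eq:local}
\end{equation}
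\end{lem}
\begin{IEEEproof}
The matrix $F$ is not positive definite, so $F_{00}F_{11}\le F_{01}^2$. The first three terms therefore have a non-negative sum. If $b\le0$, the last term is non-negative too.

Let $b>0$ and $G=gg^\T/b$. The Schur complement $F-G$ has no positive eigenvalue, so $\Delta=G-F$ is positive semidefinite. Its diagonal shows that $g_0,g_1\ne0$. If $g_0g_1<0$, then $v=(|g_1|,|g_0|)^\T$ would give $v^\T Gv=0<v^\T Fv$, which is impossible. Hence $G$ has positive entries.

For $0\le t\le1$, let $F(t)=F+t\Delta=G-(1-t)\Delta$. This matrix has positive entries, and its quadratic form is non-positive on the line orthogonal to $g$. So $F_{00}(t)F_{11}(t)\le F_{01}(t)^2$. Also $\Delta_{01}^2\le\Delta_{00}\Delta_{11}$. The ratios $r_{ij}(t)=\Delta_{ij}/F_{ij}(t)$ thus satisfy
\begin{equation}
2r_{01}^2\le2r_{00}r_{11}\le r_{00}^2+r_{11}^2.
\label{eq:ratios}
\end{equation}
Taylor's formula for $t\mapsto-\log F_{ij}(t)$ reads
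\[
\frac{G_{ij}}{F_{ij}}-1+\log F_{ij}-\log G_{ij}=\int_0^1(1-t)\,r_{ij}(t)^2\,dt.
\]
Multiply by $(-1)^{i+j}b$ and sum over $i,j$. The constants cancel. So do the terms $\log G_{ij}$, because $G_{00}G_{11}=G_{01}^2$. What remains on the left is the expression in \eqref{eq:local}, and the right side is non-negative by \eqref{eq:ratios}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:concave}]
First let $W$ have finite support, as above. Along the line $\mathbf p+t\theta$, the derivatives at $t=0$ are
\[
\dot P_j=g_{j-1}-g_j,\qquad\ddot P_j=b_{j-2}-2b_{j-1}+b_j.
\]
Since $\sum_j\ddot P_j=0$, we have $-\ddot H=\sum_j\dot P_j^2/P_j+\sum_j\ddot P_j\log P_j$. Expanding the squares and shifting indices gives
\[
-\ddot H=\frac{g_0^2}{P_1}+\frac{g_{N-1}^2}{P_{N-1}}
+\sum_{j=0}^{N-2}\left[\frac{g_j^2}{P_j}-\frac{2g_jg_{j+1}}{P_{j+1}}+\frac{g_{j+1}^2}{P_{j+2}}+b_j\log\frac{P_jP_{j+2}}{P_{j+1}^2}\right].
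\]
Each bracket is non-negative by Lemmas~\ref{lem:signature} and~\ref{lem:local}. This proves concavity on the open cube, and continuity extends it to the boundary.

Write $H(q)=-\sum_jq_j\log q_j$ also for unnormalized sequences, and let $\nu_{\mathbf p}$ be the law of $\sum_iB_i$. Scaling and translation do not affect concavity. So $\mathbf p\mapsto H(w*\nu_{\mathbf p})$ is concave for every finitely supported log-concave $w$.

Now let $w$ be any summable log-concave sequence. Its tails decay geometrically. Its restrictions $w^{[a]}$ to $[-a,a]$ are log-concave, and $w^{[a]}*\nu_{\mathbf p}$ increases to $w*\nu_{\mathbf p}$. Since $-x\log x$ increases on $[0,1/e]$, the entropies converge by dominated convergence. Thus $H(w*\nu_{\mathbf p})$ is concave, which proves the first item.

If $W$ has a log-concave density $f$, then $f$ is bounded and has exponential tails. For each $u\in[0,1)$, the sequence $w^u_j=f(u+j)$ is summable and log-concave, or identically zero. By Fubini's theorem,
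\[
h\Big(W+\sum_iB_i\Big)=\int_0^1H(w^u*\nu_{\mathbf p})\,du,
\]
which proves the second item.

Finally, if $W$ is symmetric, replacing $\mathbf p$ by $\mathbf 1-\mathbf p$ reflects the law of the sum and preserves its entropy. By concavity, the midpoint $(\frac12,\ldots,\frac12)$ has at least the same entropy.
\end{IEEEproof}

\begin{rem}
Log-concavity cannot simply be dropped from the concavity statement. Let $k=2$ and let $W$ be uniform on $\{0,2,\ldots,2a-2\}$. As $a\to\infty$, $H(W+B_1+B_2)-\log a$ tends to the entropy of the parity of $B_1+B_2$. This is $\log2$ at $\mathbf p=(0,\frac12)$ and at $(\frac12,0)$, but is smaller at their midpoint.
\end{rem}

\subsection{Proof of the Converse}
We split the columns among $k$ users as in \cite{TBH}, and condition on correct decoding. The conditioning makes the users dependent. Revealing a few rows restores approximate independence in every row, after which Theorem~\ref{thm:concave} applies.

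\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Let $M=\lfloor n/k\rfloor$ and $s=\epsilon/(2K+4)$. We may assume that the success probability is positive.

A uniform support can be generated by drawing $k$ disjoint random blocks of $M$ indices and then a uniform index $J_i$ from each block. Fix the blocks, and any randomness of the decoder, so that the success probability is at least its average. Call this probability $e^{-L}$. It suffices to show that $L\ge c\,\epsilon^3m/k$.

Let $\PP$ be the law of $(J,\bz)$, where $J=(J_1,\ldots,J_k)$. Let $\QQ$ be $\PP$ conditioned on success. By the chain rule,
\[
L=D(\QQ\|\PP)=L_1+L_2,\qquad L_1=D(\QQ_J\|\PP_J),\quad L_2=\E_\QQ D(\QQ_{\bz|J}\|\PP_\bz).
\]
Entropies involving $J$, $\bz$, $\by$ and the variable $U$ below are taken under $\QQ$. They are finite because $d\QQ/d\PP\le e^L$.

\emph{Revealing rows.} Let $X_r=(a_{rJ_1},\ldots,a_{rJ_k})$ be the active signs in row $r$. For a set $T$ of rows, let $d(T)=D(\QQ_{X_T}\|\PP_{X_T})$, so that $0\le d(T)\le L$. Start from the empty set, and add a row whenever doing so raises $d$ by more than $s^2$. The process stops at a set $T$ with
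\[
|T|\le L/s^2,\qquad d(T\cup\{r\})-d(T)\le s^2\quad\text{for every }r.
\]
Put $U=X_T$. It consists of $k|T|$ signs, so $H(U)\le kL/s^2$.

\emph{Output entropy.} Let $f_{r,u}$ and $q_{r,u}$ be the densities of $y_r$ given $U=u$, under $\PP$ and $\QQ$ respectively. The event $U=u$ restricts each $J_i$ separately. Under $\PP$, the signs in $X_r$ therefore remain independent given $U=u$. Theorem~\ref{thm:concave}, with $W=Z/(2\mu)$, yields
\begin{equation}
h(f_{r,u})\le C_k+h(Z).
\label{eq:row}
\end{equation}
Since $y_r$ is a function of $(X_r,z_r)$, data processing and the chain rule give
\[
\E_\QQ D(q_{r,U}\|f_{r,U})\le s^2+\E_\QQ D(\QQ_{z_r|X_r,U}\|\PP_{z_r})\le s^2+\E_\QQ D(\QQ_{z_r|J}\|\PP_{z_r}).
\]
The second step uses convexity and the fact that $(X_r,U)$ is a function of $J$. The last terms sum over $r$ to at most $L_2$, because $\PP_\bz$ is a product measure.

For $f=f_{r,u}$ and $q=q_{r,u}$, the variational formula for relative entropy and Lemma~\ref{lem:moment} give
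\[
h(q)\le-\int q\log f\le\frac1s\Big(D(q\|f)+\log\int f^{1-s}\Big)\le h(f)+Ks+\frac{D(q\|f)}s.
\]
Average over $U$, sum over $r$, and use \eqref{eq:row}:
\begin{equation}
h(\by|U)\le m\big(C_k+h(Z)+(K+1)s\big)+L/s.
\label{eq:out}
\end{equation}

\emph{Noise entropy.} The same variational formula gives
\[
\frac s2\,\E_\QQ\big(m-\|\bz\|^2\big)\le L+\frac m2\big(s-\log(1+s)\big)\le L+\frac{ms^2}4.
\]
Consequently,
\begin{equation}
h(\bz|J)=\frac m2\log2\pi+\frac12\E_\QQ\|\bz\|^2-L_2\ge m\,h(Z)-\frac{ms}4-\frac Ls-L_2.
\label{eq:noise}
\end{equation}

\emph{Combining the estimates.} Under $\QQ$ the decoder is always right, so $\by$ determines $J$. Hence
\[
k\log M-L_1=H(J)=H(U)+I(J;\by|U)=H(U)+h(\by|U)-h(\bz|J).
\]
Inserting \eqref{eq:out} and \eqref{eq:noise}, we obtain
\[
m(C_k+\epsilon)\le k\log M\le mC_k+(K+2)ms+\frac{4kL}{s^2}.
\]
Since $(K+2)s=\epsilon/2$, it follows that $L\ge\epsilon s^2m/(8k)$, as required.
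\end{IEEEproof}

\subsection{Consequences}
\begin{cor}
\label{cor:main}
Fix $\mu>0$, $\eta\in(0,1)$ and $0<\epsilon<C_1$. If $\log k=o(\log n)$, then for all large $n$,
\begin{equation}
\frac{k\log\lfloor n/k\rfloor}{C_k+\epsilon}\le m^*\le\frac{k\log(n/k)}{C_k-\epsilon}+k+1.
\label{eq:sandwich}
\end{equation}
If $\log k=o(\sqrt{\log n})$, then \eqref{eq:main} holds.
\end{cor}
\begin{IEEEproof}
Note that $\epsilon<C_1\le\min\{C_k,\log2\}$. The upper bound is Theorem~\ref{thm:ach}. For the lower bound, let $m$ be the integer part of the left side. Then $m/k\to\infty$. By Theorem~\ref{thm:converse}, the average success probability tends to zero uniformly over matrices and decoders, and hence for every ensemble. Fewer rows cannot do better, since a decoder may ignore rows.

In the very sparse regime, $C_k^2=o(\log n)$, so the lower bound gives $k(C_k+1)=o(m^*)$. Then \eqref{eq:sandwich} implies $|k\log(n/k)/m^*-C_k|\le\epsilon+o(1)$, and $\epsilon$ is arbitrary.
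\end{IEEEproof}

The noise has a lasting effect on the denominator of \eqref{eq:old}, even though the total signal power grows with $k$.

\begin{cor}
Let $W=Z/(2\mu)$, let $\{W\}$ be its fractional part, and put $\Gamma(\mu)=H(\lfloor W\rfloor\,|\,\{W\})$. Then $\Gamma(\mu)>0$ and, as $k\to\infty$,
\[
C_k=\tfrac12\log(\pi ek/2)-\Gamma(\mu)+o(1).
\]
\end{cor}
\begin{IEEEproof}
Given $\{W\}$, every value of $\lfloor W\rfloor$ has positive probability, so $\Gamma(\mu)>0$. Let $S$ be an independent Binomial$(k,\frac12)$ variable. Adding $S$ leaves the fractional part unchanged, and thus
\[
C_k=h(W+S)-h(W)=H(\lfloor W\rfloor+S\,|\,\{W\})-\Gamma(\mu).
\]
The conditional entropy is at least $H(S)=\frac12\log(\pi ek/2)+o(1)$. By the maximum entropy bound for integer variables \cite{CT}, it is at most $\frac12\log\big(2\pi e(\frac k4+\mathrm{Var}\lfloor W\rfloor+\frac1{12})\big)$.
\end{IEEEproof}

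Theorem~\ref{thm:concave} also answers the underlying channel coding questions.

\begin{cor}
\label{cor:cdma}
Let $V$ have a symmetric log-concave density and be independent of the $\xi_i$. For $a>0$, put $C_\ell(a,V)=h(a\sum_{i\le\ell}\xi_i+V)-h(V)$.
\begin{enumerate}
\item The average-error capacity region of the memoryless MAC $Y=a\sum_{i\le k}X_i+V$, with $X_i\in\{\pm1\}$, consists of the non-negative rates with $\sum_{i\in T}R_i\le C_{|T|}(a,V)$ for all $T\subseteq\{1,\ldots,k\}$.
\item Let $\mathbf S\in\{\pm1\}^{m\times k}$, let $\mathbf X$ consist of independent signs with arbitrary biases, and let $\mathbf V$ consist of $m$ independent copies of $V$, independent of $\mathbf X$. Then
\[
I(\mathbf X;a\mathbf S\mathbf X+\mathbf V)\le\min\{k\log2,\ m\,C_k(a,V)\}.
\]
\end{enumerate}
\end{cor}
\begin{IEEEproof}
For independent inputs, $I(X_T;Y|X_{T^c})=h(a\sum_{i\in T}X_i+V)-h(V)$. By Theorem~\ref{thm:concave}, fair inputs maximize all of these quantities at once. The first item then follows from the MAC coding theorem \cite{CT}. For the second, bound the output entropy by the sum of the entropies of its coordinates. Each coordinate is $a$ times a sum of $k$ independent signs, plus noise, so Theorem~\ref{thm:concave} applies again. Also $H(\mathbf X)\le k\log2$.
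\end{IEEEproof}

With $a=m^{-1/2}$, the second item is the conjectured upper bound of \cite[Proposition 4]{AMAP}, for log-concave noise. It covers both noise laws worked out there, the Gaussian and the uniform.

\section{Related Work}
The converse of \cite{TBH} is stated in terms of the sum capacity of a compound MAC. For signs and equal amplitudes, Corollary~\ref{cor:cdma} evaluates that capacity. Corollary~\ref{cor:main} shows that, in the very sparse regime, the resulting bound is attained even though all users share one matrix and the amplitudes are unknown.

Jin, Kim and Rao \cite{JKR} found the exact constant at fixed $k$ for Gaussian matrices. For equal amplitudes it corresponds to $\frac12\log(1+k\mu^2)$ in place of $C_k$. Thresholds expressed through mutual information go back to work on screening designs \cite{Mal}. Scarlett and Cevher \cite{SC} developed them for a given i.i.d.\ ensemble and a given law of the amplitudes. Formula \eqref{eq:main} solves the further optimization over all sign ensembles and worst-case amplitudes. For polynomial sparsity, Ferber, Sah, Sawhney and Zhu \cite{FSSZ} located the threshold for linear independence of the columns of a random sign matrix, which is a noiseless question outside our range.

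Without noise, Shepp and Olkin \cite{SO} and Mateev \cite{Mat} showed that fair coins maximize the entropy of a Bernoulli sum. Hillion and Johnson \cite{HJ} proved joint concavity, and Wang \cite{Wang} recently determined the R\'enyi and Tsallis orders for which it persists. Hillion and Johnson remark that their argument extends to log-concave paths satisfying their Proposition 2.4. Lemma~\ref{lem:signature} supplies that condition for every log-concave noise. Their theorem already covers noise that is itself a Bernoulli sum, and the Jacobi triple product offers a route from there to Gaussian noise. That route is closed for uniform noise, since $1+t+t^2$ has no real roots.

Korada and Macris \cite{KM} conjectured that fair inputs are optimal in binary CDMA with Gaussian noise. Alishahi et al.\ \cite{AMAP} extended the conjecture to symmetric noise and derived their upper bound conditionally on it. For symmetric log-concave noise, we prove the conjecture for one chip and the upper bound for any number of chips. We make no claim about the conjecture for general signature matrices.

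Two other arguments above adapt known methods. The random chain in Lemma~\ref{lem:flat} is Lubell's \cite{Lub}, used in the spirit of Erd\H os's solution of the Littlewood--Offord problem \cite{Erd}. The proof of Theorem~\ref{thm:converse} combines the wringing method of Dueck \cite{Due} and Ahlswede \cite{Ahl} with a change of measure as in \cite{TW}. Lemma~\ref{lem:moment} keeps its constant independent of $k$.

\section{Conclusion}
At a fixed minimum amplitude in Gaussian noise, and for $\log k=o(\sqrt{\log n})$, the noisy adder channel gives the exact asymptotic number of sign measurements. No sign design improves on fair coins in that range. For larger subpolynomial $k$, the bounds in \eqref{eq:sandwich} still agree to first order, but we have not determined whether the additional $k$ rows are needed. Our decoder is exhaustive, and its guarantee holds for each signal with high probability over the matrix, not for all signals at once.

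\section*{Appendix}
We prove Lemma~\ref{lem:moment}. The constants $K_1,\ldots,K_4$ depend only on $\mu$. Let $Y$ have density $f$. Put $p_i=\Pr(X_i=1)$, $v=\sum_ip_i(1-p_i)$ and $\tau^2=\mathrm{Var}\,Y=1+4\mu^2v$.

We have $|1-p+pe^{\mathrm it}|^2=1-4p(1-p)\sin^2(t/2)$. By Fourier inversion, every atom of $\sum_iX_i$ has mass at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(t/2)}\,dt\le\frac{K_1}{\sqrt{1+v}}.
\]
The atoms of $\mu\sum_iX_i$ lie on a progression of step $2\mu$. The sum of the standard normal density over any such progression is at most $K_2$. Hence $\tau f\le K_3$ everywhere. In the other direction, the Cauchy--Schwarz inequality gives
\[
\Big(\int\sqrt f\Big)^2\le\int f(y)\Big(1+\frac{(y-\E Y)^2}{\tau^2}\Big)dy\ \int\frac{dy}{1+y^2/\tau^2}=2\pi\tau.
\]
So $\Lambda=\log(\tau f(Y))$ satisfies $\Lambda\le\log K_3$ and $\E e^{-\Lambda/2}\le\sqrt{2\pi}$. It follows that $\E e^{|\Lambda|/2}\le K_4$. For $|s|\le\frac14$, Taylor's formula gives
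\[
e^{s\Lambda}\le1+s\Lambda+\tfrac12s^2\Lambda^2e^{|\Lambda|/4}\le1+s\Lambda+16s^2e^{|\Lambda|/2}.
\]
Thus $\log\E e^{s\Lambda}\le s\,\E\Lambda+16K_4s^2$. Finally, $\E e^{s\Lambda}=\tau^s\int f^{1+s}$ and $\E\Lambda=\log\tau-h(f)$. The terms in $\tau$ cancel, and the lemma follows with $K=16K_4$.

\end{document}
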